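# A Normal Form for Multi-Input Flat Nonlinear Discrete-Time Systems with Delayed Inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Forward-flat discrete-time systems with two inputs are known to have an explicit triangular normal form. We determine how much input dead time is needed to obtain such a form with $m\ge2$ inputs. For analytic systems that meet the constant-dimension assumption of the flatness test, a delay of $m-2$ steps suffices at generic points, whatever the dimension of the state. So does an endogenous dynamic feedback with at most $(m-1)(m-2)/2$ states. For every $m\ge3$ we give a polynomial forward-flat system for which neither number can be lowered. If the form is required to hold at a singular equilibrium, the delay cannot be bounded in terms of $m$, even for two inputs.

## I. Introduction

Flatness, introduced by Fliess, Lévine, Martin and Rouchon [1], means that the trajectories of a system can be parameterized by a freely assignable output and its time derivatives. Replacing derivatives by forward-shifts gives forward-flatness of discrete-time systems [2], which we simply call flatness. Kolar, Schöberl and Diwold showed that flat discrete-time systems can be decomposed step by step [3]. This led to a geometric test and to an implicit triangular form [4].

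An *explicit* triangular form is more convenient. It is a state representation in which a flat output is among the coordinates and the parameterization follows by solving the equations from top to bottom. Diwold, Kolar and Schöberl [5] proved that two-input flat systems can be brought into such a form by state- and input transformations. They also pointed out that their result gives no guarantee for more inputs.

We ask how far a flat system with $m$ inputs can be from an explicit triangular form. We measure the distance in two ways: by the number of steps by which all inputs must be delayed, and by the dimension of the smallest suitable endogenous compensator. For analytic systems that admit the decomposition of [3], [4], and at generic points, the worst cases are exactly

$$m-2\qquad\text{and}\qquad \tfrac12(m-1)(m-2).$$

Neither number depends on the state dimension or on the number of shifts in the flat parameterization. Both vanish for $m=2$, which recovers the theorem of [5] at generic points.

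Earlier results on prolongations depend on the flat parameterization. Schrotshamer, Kolar and Schöberl [6], [7] reach the Brunovsky form, a special triangular form, by prolonging suitably transformed inputs. Their compensator has dimension $\#R-n$, where $\#R$ is the sum of the orders of the shifts in the parameterization. The idea of prolonging all inputs to reach a triangular form appears, in continuous time, in the work of Hartl, Gstöttner and Schöberl. They treat $x$-flat two-input systems in [8], and a class of three-input systems, with the bound $\#R-n$, in [9]. To our knowledge, no bound in terms of $m$ alone was known for $m\ge3$.

We work in the linear-algebraic framework of [10], [11]. Our algorithm prolongs the inputs on which a given function depends, as in dynamic extension algorithms [12]. It orders them by a variant of the move-to-front rule for lists (see e.g. [13]), and this ordering is what bounds the delay.

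Section II recalls the decomposition of flat systems, and Section III introduces the transformations we use. Section IV contains the upper bounds, their sharpness and the singular case. An example follows in Section V.

## II. Flatness of Discrete-Time Systems

Consider a system

$$x^+=f(x,u),\qquad \dim x=n,\quad \dim u=m\ge2, \tag{1}$$

that is analytic around an equilibrium, where it satisfies $\operatorname{rank}\partial_{(x,u)}f=n$ and $\operatorname{rank}\partial_uf=m$. We write $u_{[k]}$ for the $k$-th forward-shift of $u$.

Let $\mathcal K$ be the quotient field of the ring of analytic germs, at the equilibrium, in finitely many of the variables $x,u,u_{[1]},\dots$ Functions are elements of $\mathcal K$, spans are taken over $\mathcal K$, and $\Omega$ is the span of all differentials. The forward-shift

$$\delta h(x,u,u_{[1]},\dots)=h(f(x,u),u_{[1]},u_{[2]},\dots)$$

acts on one-forms by $\delta(a\,dh)=\delta a\;d\delta h$. For a subspace $P\subset\Omega$, let $\delta P$ be the span of the shifts of its elements. Since $\delta$ is the pullback by a submersion, it preserves linear independence. In particular, $\delta\omega\in\delta P$ if and only if $\omega\in P$.

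**Definition 1.** The system (1) is *flat* if there is an $m$-tuple $y$ of analytic germs such that $x$ and $u$ are locally functions of $y$ and finitely many of its forward-shifts. The tuple $y$ is a *flat output*.

For a flat output, the forms $\delta^kdy^j$, $k\ge0$, are a basis of $\Omega$. The only structural result that we import is the following.

**Theorem 1** ([3], [4]). *Let (1) be flat, and let the distributions of the flatness test of [4] have locally constant dimension. Then, after a state transformation, there is a flat output $y$ with the following property.*

**(D)** *The functions $y,\delta x^1,\dots,\delta x^n$ are local coordinates on the $(x,u)$-space, and each $x^t$ is a function of $y,\delta x^1,\dots,\delta x^{t-1}$.*

This is the decomposition constructed in the proof of the test (Section 4.1 of the arXiv version of [4]). There the system takes the form $\bar x_k^+=f_k(y,\hat z_{\bar k-1},\dots,\hat z_{k-1})$ with regular matrices $\partial_{\hat z_{k-1}}f_k$, and $\bar x_k$ is a function of $y,\hat z_{\bar k-1},\dots,\hat z_k$. Solving for the $\hat z_k$ and numbering the components of $\bar x_{\bar k},\dots,\bar x_1$ consecutively gives (D). The transformations come from the Frobenius and implicit function theorems, so they are analytic.

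From now on we assume (D). Put

$$Y=\operatorname{span}\{dy\},\qquad X_t=\operatorname{span}\{dx^1,\dots,dx^t\},$$

$$X^{(k)}=\operatorname{span}\{dx,du,\dots,du_{[k-1]}\},\qquad X^{(0)}=X_n .$$

Property (D) gives

$$dx^t\in Y+\delta X_{t-1},\qquad X^{(k+1)}=Y+\delta X^{(k)}. \tag{2}$$

The *order* $\operatorname{ord}h$ of a function is the least $k\ge0$ with $dh\in X^{(k)}$. We have $\operatorname{ord}y^j\le1$ and $\operatorname{ord}\delta h\le\operatorname{ord}h+1$.

## III. Extensions and Coordinate Transformations

**Definition 2.** A *representation* is a pair $(\xi,v)$ of tuples of functions with $\dim v=m$ such that

$$d\xi,\ dv,\ \delta dv,\ \delta^2dv,\ \dots \tag{3}$$

is a basis of $\Omega$ and the forms $\delta d\xi$ lie in $\operatorname{span}\{d\xi,dv\}$. We put $S=\operatorname{span}\{d\xi\}$. The representation is an *extension* of (1) if $X^{(0)}\subset S$.

A representation is a system $\xi^+=g(\xi,v)$. An extension is the closed loop of (1) with an endogenous dynamic feedback of dimension $\dim\xi-n$, written in arbitrary coordinates.

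If $S=X^{(N)}$, then $\operatorname{span}\{d\xi,dv\}$ contains $S+\delta S=X^{(N+1)}$, and the two spaces have the same dimension. Such extensions are therefore exactly the state- and input transformations of the *$N$-delayed system*

$$x^+=f(x,u),\qquad u^+=u_{[1]},\quad\dots,\quad u_{[N-1]}^+=u_{[N]}, \tag{4}$$

whose input $u_{[N]}$ acts on (1) with a dead time of $N$ steps. For $N=0$ this is (1) itself.

**Definition 3.** A representation is in *explicit triangular form*, or *triangular*, if $\xi$ can be split into nonempty blocks $\xi_1,\dots,\xi_L$, and the components of $(\xi,v)$ into blocks $z_0,\dots,z_L$, such that

$$\xi_i\subset(z_0,\dots,z_{i-1}),\qquad \xi_i^+=g_i(z_0,\dots,z_i),\qquad i=1,\dots,L, \tag{5}$$

with regular square matrices $\partial_{z_i}g_i$.

Then $\dim z_0=m$, and $z_0$ is a flat output. This is the form of [5, Theorem 3], with the blocks numbered in reverse and the redundant inputs of the subsystems collected in $z_0$. We allow any choice of blocks, not only those given by the distributions of the flatness test.

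Put $S_i=\operatorname{span}\{d\xi_1,\dots,d\xi_i\}$ and $W_i=\operatorname{span}\{dz_0,\dots,dz_i\}$. The conditions on the $g_i$ mean precisely that

$$W_i=W_0\oplus\delta S_i,\qquad i=0,\dots,L. \tag{6}$$

Moreover, $S_0=0$ and $S_i\subset W_{i-1}$.

All ranks are taken over $\mathcal K$. Thus (5) holds *generically*, that is, around the points of an open and dense subset of a neighborhood of the equilibrium. We call the form *regular at the equilibrium* if $\xi$ and $v$ are analytic and, at this point, the forms (3) are independent and the matrices $\partial_{z_i}g_i$ are regular.

We will build triangular representations with scalar blocks $\xi_i$ and with $W_0=Y$. The construction starts from the trivial representation, where $\xi$ is empty and $v=z_0=y$. For $L\ge1$ we call $z_L$ the *last variable*. By (5) it is an input. For $L=0$ the last variable is $v^1$. Two operations are used:

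- **Prolongation of $v^j$.** Append the state $\xi_{L+1}=v^j$ and the variable $z_{L+1}=\delta v^j$, which replaces $v^j$ as an input.
- **Replacement of the last variable by $h$.** Here $dh\in W_L$ must have a nonzero coefficient with respect to the differential of the last variable.

Both operations give a triangular representation with scalar blocks and $W_0=Y$. A prolongation leaves the set (3) unchanged and adds the equation $\xi_{L+1}^+=z_{L+1}$. A replacement is an invertible input transformation that changes none of the spaces $S_i$ and $W_i$.

**Lemma 1.** *In such a representation, let $dh\equiv\sum_{j=k}^rc_j\,dv^j \pmod S$ with $c_r\ne0$. Prolong $v^k,\dots,v^r$ in this order. Then the last variable can be replaced by $\delta h$. The inputs $v^k,\dots,v^r$ have then been exchanged for $\delta v^k,\dots,\delta v^{r-1},\delta h$, and the new state space is*

$$S+\operatorname{span}\{dv^k,\dots,dv^r\}=S+\operatorname{span}\{dv^k,\dots,dv^{r-1},dh\}. \tag{7}$$

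*Proof.* Let $S'=S+\operatorname{span}\{dv^k,\dots,dv^{r-1}\}$. Then $dh\equiv c_r\,dv^r \pmod{S'}$, which gives (7). Shifting gives $\delta dh\equiv\delta c_r\,\delta dv^r \pmod{\delta S'}$. By (6), $\delta S'$ lies in the span of the differentials of the variables that precede the last variable $\delta v^r$. Hence the replacement is allowed. ∎

We refer to this procedure as *absorbing $h$ through $v^k,\dots,v^r$*, and to $c_r$ as its *pivot*.

The lower bounds rest on the next lemma, which is proved in the Appendix. Superscripts on $b$, and later on $p$, denote powers.

**Lemma 2.** *Let $P\subset\Omega$ be spanned by exact forms, and let $b,h_0,\dots,h_s$ be functions with $db\notin P+\operatorname{span}\{dh_0,\dots,dh_s\}$. If $\sum_{j=0}^sb^j\,dh_j\in P$, then $dh_0,\dots,dh_s\in P$.*

## IV. Explicit Triangular Form

### A. Explicit Triangular Form for Delayed Systems

**Theorem 2.** *Let (1) be an analytic flat system with property (D). Then, generically:*

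*(a) The system has a triangular extension with $\dim\xi-n\le\frac12(m-1)(m-2)$.*

*(b) For every $N\ge m-2$, the $N$-delayed system (4) can be brought into explicit triangular form by state- and input transformations.*

*In both cases the blocks $\xi_i$ are scalar, and the coordinates are selected from the components of $y$, $x$, $u$ and their forward-shifts. The forms are regular at the equilibrium if no pivot of Algorithm 1 vanishes there.*

The algorithm incorporates the states $x^1,\dots,x^n$ one after another, and then the delayed inputs. It keeps the current inputs in a list whose first entry is the last variable. Whenever the bound on the order of an entry increases, the entry moves one place back in the list.

**Algorithm 1.** Start with the trivial representation.

**Steps $t=1,\dots,n$.** Write $dx^t\equiv\sum_jc_j\,dv^j \pmod S$ and distinguish three cases.

a) If all $c_j$ vanish, do nothing.

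b) If $c_1\ne0$, replace $v^1$ by $x^t$ (with pivot $c_1$) and prolong it. The new list of inputs is
$$(\delta x^t,\ v^2,\dots,v^m).$$

c) Otherwise, let $r\ge2$ be the largest index with $c_r\neq0$. Absorb $x^t$ through $v^2,\dots,v^r$, and order the new inputs as
$$(\delta x^t,\ v^1,\ \delta v^2,\dots,\delta v^{r-1},\ v^{r+1},\dots,v^m).$$

**Steps $n+k$, $k=1,\dots,N$.** Let $r\ge 0$ be minimal with $X^{(k)}\subset S+\operatorname{span}\{dv^1,\dots,dv^r\}$. If $r=0$, do nothing. Otherwise, choose a component $h$ of $u_{[k-1]}$ whose differential has a nonzero coefficient with respect to $dv^r$. Absorb $h$ through $v^1,\dots,v^r$, and order the new inputs as
$$(\delta h,\ \delta v^1,\dots,\delta v^{r-1},\ v^{r+1},\dots,v^m).$$

*Proof of Theorem 2.* After every step, $v^1$ is the last variable and $\operatorname{span}\{d\xi,dv\}=Y+\delta S$. We claim that after step $t\le n$,

$$X_t\subset S\subset X^{(m-2)},\qquad \operatorname{ord}v^j\le\ell_j:=\max\{1,j-1\}. \tag{8}$$

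This holds for $t=0$. If it holds for $t-1$, then (2) gives $dx^t\in Y+\delta S$, so the coefficients $c_j$ exist. Cases a) and b) clearly give (8).

In case c), by (7), the space $S$ is enlarged by the differentials of $x^t$ and $v^2,\dots,v^{r-1}$. These functions have order at most $r-2\le m-2$. The first two new inputs have order at most one. For $2\le j<r$, the input $\delta v^j$ stands in position $j+1$ and has order at most $j=\ell_{j+1}$. The other inputs keep their positions. This proves (8).

After step $n$ we thus have a triangular extension. By (8), the independent forms $d\xi$ and $\delta^idv^j$, $0\le i\le m-1-\ell_j$, all lie in $X^{(m-1)}$. Therefore

$$\dim\xi+\sum_{j=1}^m(m-\ell_j)\le n+m(m-1).$$

It follows that $\dim\xi-n\le\sum_j(\ell_j-1)=\frac12(m-1)(m-2)$, which is (a).

Now let $N\ge m-2$. We claim that after step $n+k$,

$$X^{(k)}\subset S\subset X^{(N)},\qquad \operatorname{ord}v^j\le\max\{k+1,j-1\}. \tag{9}$$

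For $k=0$ this follows from (8). Assume it for $k-1$. By (2), $X^{(k)}\subset Y+\delta S$, so $r$ exists. If $r=0$, then (9) is immediate. If $r>0$, then $h$ exists because $X^{(k-1)}\subset S$, and the new space $S$ contains $X^{(k)}$.

By (7), the new space arises by adding the differentials of $h$ and $v^1,\dots,v^{r-1}$. Their orders are at most $\max\{k,m-2\}\le N$. The input $\delta h$ has order $k+1$. For $j<r$, the input $\delta v^j$ stands in position $j+1$ and has order at most $\max\{k+1,j\}$. This proves (9). For $k=N$ we obtain $S=X^{(N)}$, which is (b).

Finally, the trivial representation is regular at the equilibrium, and prolongations preserve this property. So does a replacement whose coefficient is nonzero at the equilibrium. This coefficient is a pivot or its shift, and the two have the same value at an equilibrium. ∎

**Remark 1.** Once the coordinates of Theorem 1 are known, the algorithm needs only linear algebra and no further integration. For $m=3$, the compensator in (a) is at most a single prolongation of one suitably transformed input.

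### B. Sharpness of the Bounds

**Theorem 3.** *For every $m\ge3$ there is a polynomial flat system $\Sigma_m$ with $m$ inputs, $m+\binom{m+1}{3}$ states and property (D), such that every triangular extension of $\Sigma_m$ satisfies*

$$du^j_{[k]}\in\operatorname{span}\{d\xi\},\qquad 3\le j\le m,\quad 0\le k\le j-3. \tag{10}$$

*Hence every triangular extension has $\dim\xi-n\ge\frac12(m-1)(m-2)$. For $N<m-2$, the $N$-delayed system has no explicit triangular form, not even generically.*

The theorem covers all block sizes and all flat outputs $z_0$.

To construct $\Sigma_m$, start with the system with state $y$ and inputs $\psi_j=\delta y^j$, $j=1,\dots,m$. An *elementary step* on channel $r$ appends a state $s=\psi_r+\varphi$ and takes $\delta s$ as the new input $\psi_r$. Here $\varphi$ is a polynomial in the existing states and the inputs $\psi_j$, $j\ne r$. Such a step is a polynomially invertible input transformation followed by a prolongation.

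Every system obtained in this way is polynomial and has the flat output $y$. Each input is the shift of a state, and each appended state is a polynomial in earlier states and their first shifts. Hence (D) holds at every equilibrium, with the states numbered in order of creation.

With $p=y^1$, we use three kinds of steps:

$$\begin{aligned}
A&:\quad s=\textstyle\sum_{j=1}^m p^{\,j-1}\psi_j &&\text{on channel }1,\\
C&:\quad s=\psi_1&&\text{on channel }1,\\
B_r&:\quad s=\textstyle\sum_{j=r}^m b^{\,j-r}\psi_j&&\text{on channel }r .
\end{aligned}$$

In $B_r$, the function $b$ is the state appended immediately before. Define sequences of steps, read from left to right, by

$$V_2=A,\qquad V_{r+1}=C\,B_r\,C^{\,r-2}\,V_r,\qquad r=2,\dots,m-1 .$$

The sequence $V_r$ has $\binom r2$ steps and acts only on the channels $1,\dots,r-1$. The system $\Sigma_m$ is the result of $V_2V_3\cdots V_m$, so it has the stated dimension.

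We call $y^1$ and the states appended on channel 1 the *clock states*. The steps $A$ and $C$ force these states to enter any triangular form in their order of creation. Each step $B_r$ then forces one more shift of the channels above $r$ into the state.

To make this precise, fix a triangular extension. The *level* $w(h)$ of a function is the least $i$ with $dh\in W_i$, or $\infty$ if there is none.

**Lemma 3.** *In every triangular representation:*

*(i) $W_i\cap\delta\Omega=\delta S_i$. Hence $dh\in S_i$ if and only if $w(\delta h)\le i$.*

*(ii) If $0\ne dh\in S_L$, then $w(h)<w(\delta h)\le L$.*

*(iii) Each $W_i\cap S_{i'}$ is spanned by exact forms.*

*Proof.* We have $\delta\Omega=\delta S_L+\operatorname{span}\{\delta^kdv:k\ge1\}$ and $\delta S_L\subset W_L=\operatorname{span}\{d\xi,dv\}$. Since (3) is a basis, $W_L\cap\delta\Omega=\delta S_L$. Now (6) gives (i). Item (ii) follows from (i), $S_0=0$ and $S_i\subset W_{i-1}$. For (iii), both spaces are spanned by subsets of the basis (3). ∎

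*Proof of Theorem 3.*

*Step 1: the levels of the clock states increase.* Let $a$ and $a'$ be consecutive clock states, and let $\psi_j$ be the inputs just before $a'$ is appended. Then $\psi_1=\delta a$. Put $i=\max\{w(p),w(a')\}$, which is finite because $X^{(0)}\subset S_L$.

If $a'$ comes from a step $C$, then $w(\delta a)\le i$. If it comes from a step $A$, the form $\sum_jp^{j-1}d\psi_j$ differs from $da'$ by a multiple of $dp$. It therefore lies in $W_i\cap\delta\Omega=\delta S_i$. All $d\psi_j$ lie in $\delta\Omega$, whereas $dp\notin\delta\Omega$ because $y$ is a flat output. Lemma 2 with $P=\delta S_i$ gives $w(\psi_j)\le i$ for all $j$. In particular, $w(\delta a)\le i$ again.

By induction along the clock states we may assume $w(p)\le w(a)$. Then $w(p)\le w(a)<w(\delta a)\le i$, which forces $i=w(a')$. We obtain

$$w(a)<w(\delta a)\le w(a'), \tag{11}$$

and, if $a'$ comes from a step $A$,

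$$w(\psi_j)\le w(a'),\qquad j=2,\dots,m. \tag{12}$$

*Step 2: shifts accumulate.* Consider a stage of the construction with current inputs $\psi_j$ and latest clock state $a$. We say that $H_r$ holds at this stage if

$$w(\delta^l\psi_j)\le w(a)\qquad\text{for } 2\le j\le m,\quad 0\le l\le\min\{j,r\}-2 .$$

The condition $H_1$ is empty. We prove by induction on $r$:

> If $H_{r-1}$ holds before an occurrence of $V_r$, then $H_r$ holds after it.

For $r=2$ this is (12). Assume the claim for $r$, and let $H_r$ hold before $V_{r+1}=C\,B_r\,C^k\,V_r$, where $k=r-2$. Let $\psi_j$ and $a$ refer to this initial stage, and put $i=w(a)$. The steps $C\,B_r\,C^k$ append the states

$$b=\delta a,\qquad s=\sum_{j=r}^m b^{\,j-r}\psi_j,\qquad \delta b,\ \dots,\ \delta^kb .$$

After them the latest clock state is $\delta^kb$. Among the channels $j\ge2$, only channel $r$ has changed, and its input is now $\delta s$.

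For $1\le l\le k$, the function $\delta^ls$ is a polynomial in $\delta^lb$ and the $\delta^l\psi_j$, $j\ge r$. By $H_r$ and (11), its level is at most $w(\delta^kb)$. So $H_{r-1}$ holds before the final part $V_r$. By the induction hypothesis, $H_r$ holds after it.

Let $i'$ be the level of the latest clock state after $V_{r+1}$. Since $V_r$ does not change channel $r$, the condition $H_r$ gives $w(\delta^{k+1}s)\le i'$. Since $\delta^kb$ is an earlier clock state, (11) gives $w(\delta^{k+1}b)\le i'$. By Lemma 3(i), both $\delta^kds$ and $\delta^kdb$ lie in $S_{i'}$. The form

$$\omega=\sum_{j=r}^m(\delta^kb)^{j-r}\,\delta^kd\psi_j$$

differs from $\delta^kds$ by a multiple of $\delta^kdb$. Hence $\omega\in S_{i'}$.

By $H_r$ at the initial stage, all $\delta^kd\psi_j$ with $j\ge r$ lie in $W_i$. Thus $\omega\in W_i\cap S_{i'}$. On the other hand, $\delta^kdb\notin W_i$ by (11). By Lemma 3(iii), we may apply Lemma 2 with $P=W_i\cap S_{i'}$. It gives $\delta^kd\psi_j\in S_{i'}$, and therefore

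$$w(\delta^{r-1}\psi_j)\le i',\qquad j>r .$$

These $\psi_j$ are still the current inputs. Together with $H_r$, this is $H_{r+1}$, and the induction is complete.

*Step 3: conclusion.* Applying the claim to $V_2,\dots,V_m$ in turn shows that $H_m$ holds for $\Sigma_m$, whose inputs are $u^j=\psi_j$. Hence $w(u^j_{[k+1]})\le L$ for $0\le k\le j-3$, and Lemma 3(i) gives (10).

The forms in (10) are independent modulo $X^{(0)}$, and their number is $\frac12(m-1)(m-2)$. Moreover, $du^m_{[m-3]}\in X^{(N)}$ requires $N\ge m-2$. ∎

**Remark 2.** Theorem 3 also excludes smooth transformations that are regular at an equilibrium. One passes to Taylor series and takes for $\mathcal K$ the quotient field of the ring of formal power series. The proofs are unchanged.

### C. Singular Equilibria

The restriction to generic points in Theorem 2 cannot be removed by allowing a larger function of $m$. Consider the two-input system with states

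$$x^1=y^1,\quad x^2=y^2,\qquad x^{t+2}=\delta x^t+x^1\,\delta x^{t+1},\quad t=1,\dots,n-2, \tag{13}$$

and inputs $\delta x^{n-1},\delta x^n$. It arises by elementary steps. Hence it is polynomial and flat, and it has property (D) at the origin. By Theorem 2 it has a generic triangular form without any delay.

**Theorem 4.** *If the $N$-delayed version of (13) has an explicit triangular form that is regular at the origin, then $n\le2+(2N+1)(2N+2)$.*

The proof is given in the Appendix. Thus the delay needed at the origin is unbounded as $n$ grows. In particular, the two-input theorem of [5] is also a statement about generic points.

## V. Example

The system $\Sigma_3$ results from the steps $A\,C\,B_2\,A$. Its equations are

$$\begin{aligned}
x^{1,+}&=x^4-x^1(x^6-x^5u^3)-(x^1)^2u^3, & x^{5,+}&=x^7-x^1u^2-(x^1)^2u^3,\\
x^{2,+}&=x^6-x^5u^3, & x^{6,+}&=u^2,\\
x^{3,+}&=u^3, & x^{7,+}&=u^1,\\
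x^{4,+}&=x^5,
\end{aligned}$$

and $y=(x^1,x^2,x^3)$ is a flat output. By Theorem 3 it has no explicit triangular form, and $u^3$ is a function of the state in every triangular extension.

We shorten the first three steps of Algorithm 1 by prolonging $x^3,x^2,x^1$ in this order. This gives $v=(\delta x^1,\delta x^2,\delta x^3)$ and satisfies (8) for $t=3$. The remaining steps are as follows.

| $t$ | case | pivot | new inputs |
|---|---|---|---|
| 4 | b) | $1$ | $(x^5,\ \delta x^2,\ \delta x^3)$ |
| 5 | b) | $1$ | $(\delta x^5,\ \delta x^2,\ \delta x^3)$ |
| 6 | c), $r=3$ | $x^5$ | $(u^2,\ \delta x^5,\ \delta^2x^2)$ |
| 7 | b) | $x^1$ | $(u^1,\ \delta x^5,\ \delta^2x^2)$ |

Step 6 creates the states $s=\delta x^2=x^6-x^5u^3$ and $q=\delta x^3=u^3$. With the final inputs $v$, the extension reads

$$\begin{aligned}
x^{3,+}&=q\\
x^{2,+}&=s\\
x^{1,+}&=x^4-x^1s-(x^1)^2q\\
x^{4,+}&=x^5\\
x^{5,+}&=v^2\\
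s^+&=v^3\\
q^+&=\frac{x^7-v^2-x^1v^3-(x^1)^2q}{x^1v^2}\\
x^{7,+}&=v^1 .
\end{aligned}$$

Starting from $z_0=(x^1,x^2,x^3)$, the equations determine $q,s,x^4,x^5,v^2,v^3,x^7,v^1$ one at a time. The extension is the one-fold prolongation of $u^3$. Its triangular form is regular at every equilibrium with $x^1x^5\ne0$.

## VI. Conclusion

For analytic flat systems that admit the decomposition (D), an explicit triangular form exists generically after an input delay of $m-2$ steps. It also exists after an endogenous dynamic feedback of dimension at most $\frac12(m-1)(m-2)$. For each $m\ge3$, a single polynomial system attains both bounds. The two-input normal form is the case in which they vanish. At a singular equilibrium, by contrast, the necessary delay can grow with the state dimension already for two inputs.

## Appendix

### A. Proof of Lemma 2

Let $\omega_l=\sum_{j\ge l}\frac{j!}{(j-l)!}\,b^{\,j-l}dh_j$. Then $\omega_0\in P$ and $d\omega_l=db\wedge\omega_{l+1}$.

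Suppose $\omega_l\in P$. Since $P$ is spanned by exact forms, $d\omega_l$ lies in the ideal generated by $P$. Hence $db$ and $\omega_{l+1}$ are linearly dependent modulo $P$. By assumption $db\notin P+\operatorname{span}\{\omega_{l+1}\}$, so $\omega_{l+1}\in P$.

Thus $\omega_0,\dots,\omega_s\in P$. These forms arise from $dh_0,\dots,dh_s$ by an invertible triangular matrix, which proves the claim. ∎

### B. Proof of Theorem 4

We may assume $n\ge3$. Fix a triangular form that is regular at the origin. Let $e_t=w(\delta x^t)$, which by Lemma 3 is the least $i$ with $dx^t\in S_i$.

*Order of the states.* Apply Lemma 2 to (13), as in Step 1 of the proof of Theorem 3. This gives

$$\max\{e_t,e_{t+1}\}\le\max\{w(x^1),w(x^{t+2})\}.$$

Since $e_1>w(x^1)$, induction on $t$ yields

$$\max\{e_t,e_{t+1}\}\le w(x^{t+2})<e_{t+2}. \tag{14}$$

So for $t\ge3$ we have $X_t\subset S_{e_t}$, and the $e_t$ increase strictly. The numbers $\varepsilon_t=\dim S_{e_t}-t$, $3\le t\le n$, are therefore nonnegative and nondecreasing. They are at most $2N$, because $\dim S_L=n+2N$.

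We show that a value $\varepsilon$ is taken at most $2\varepsilon+2$ times. Summing over $\varepsilon=0,\dots,2N$ then gives $n-2\le(2N+1)(2N+2)$.

*A variable that stays outside the state.* Put $k=\varepsilon+1$, and suppose that $\varepsilon_t=\varepsilon_{t+2k}=\varepsilon$. Let $i=e_t$. Since the blocks are nonempty, counting dimensions gives

$$e_{t+l}=i+l,\qquad S_{i+l}=S_{i+l-1}\oplus\operatorname{span}\{dx^{t+l}\},\qquad l=1,\dots,2k .$$

For $l\ge2$, (14) shows that $dx^{t+l}\notin W_{i+l-2}$, and this space contains $W_i+S_{i+l-1}$. Hence $W_i\cap S_{i+l}\subset S_{i+l-1}$. It follows that $W_i\cap S_{i+2k}=S_{i+1}$. Since $\dim W_i=\dim S_i+2$, some component $c$ of $(z_0,\dots,z_i)$ is not among $\xi_1,\dots,\xi_{i+2k}$.

*Evaluation at the origin.* By regularity, the relations $X_{t+l}\subset S_{i+l}$ and $S_i\subset W_i=W_0+\delta S_i$ remain valid at the origin, and there $dc\notin S_{i+2k}$. From now on all forms are evaluated at this point.

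Let $\theta_1,\theta_2,\dots$ denote $dy^1,dy^2,\delta dy^1,\delta dy^2,\dots$ Then $\delta\theta_l=\theta_{l+2}$, and (13) gives $dx^l=\theta_l$. Hence the highest index that occurs in $dc$ exceeds $t+2k$.

The space

$$U=W_0+\delta W_0+\dots+\delta^{k-1}W_0+\delta^kS_i$$

has dimension at most $t+\varepsilon+2k$. It contains $\delta^lS_i$ for $l\le k$ and $\delta^lW_i$ for $l<k$. Thus it contains $\theta_1,\dots,\theta_{t+2k}$. It also contains $dc,\dots,\delta^{k-1}dc$, whose highest indices are distinct and exceed $t+2k$. Therefore $\dim U\ge t+2k+\varepsilon+1$, a contradiction. ∎
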